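# Conditionals and the Resource-Assignment Polytope: An Inverse-Ackermann Bound on the Integrality Gap

Claude

*Autonomous unpublished manuscript*

*Abstract*— **For uni-cycle operations without conditionals, the assignment and resource constraints of the scheduling problem define an integral polytope. This paper asks how much of that structure remains when mutually exclusive operations may share a functional unit. We consider $n$ uni-cycle operations under arbitrarily nested conditionals. Each operation is confined to a schedule interval, and timing constraints between operations are dropped. Integrality fails, and deciding whether one unit suffices is NP-complete. Nevertheless, every fractional schedule on $m\ge 1$ units can be rounded, in time polynomial in $n$ and the number of control steps, to a schedule on $O(\alpha(n)\,m)$ units. Here $\alpha$ is the inverse Ackermann function, and the bound holds at every nesting depth. In contrast, a factor $\Omega(\log n)$ can be lost if the execution paths are bounded separately, or if the schedule intervals have holes. Whether $\alpha(n)$ can be replaced by a constant is left open.**

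## I. Introduction

A scheduler in high-level synthesis places each operation of a control/data flow graph in a control step. The placement determines how many functional units (FU's) must be built. Operations in different branches of a conditional never execute in the same run, so they can occupy one FU in one step. This paper studies the effect of such sharing on the integer linear programming (ILP) formulation of the problem.

### A. Background

Chaudhuri, Walker, and Mitchell [1] analyzed the time-indexed ILP formulation by dropping one class of constraints at a time. Dropping the timing constraints leaves the *resource-assignment polytope*, which they proved integral for uni-cycle operations and a fixed number of FU's. Linear programming therefore determines exactly how many FU's the schedule intervals require, and this number is a lower bound for the full problem.

Section V-A of [1] lists conditionals among the features that the formulation can incorporate, and refers to Section IV for their effect on its structure. That section, however, does not treat conditionals. Its integrality proof needs each variable to occur in a single resource constraint, whereas with conditionals a variable occurs in one constraint for every execution path through its operation. We are thus led to the following question.

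> With conditionals, how many FU's are needed to realize a point of the fractional resource-assignment polytope?

### B. Previous Work

Conditional resource sharing has been handled within ILP formulations [2], by heuristics [3], [4], and by scheduling the execution paths separately [5]. The counting rule used below is the standard one for nested branches (see [2]). We know of no earlier bound on the integrality gap of the resulting constraints, and of no earlier approximation guarantee for the number of FU's in this model.

With one FU, the problem is to color a cograph from lists that are intervals. List coloring of cographs is NP-complete for arbitrary lists [6]. Interval lists were studied under the name $(\gamma,\mu)$-coloring in [7], [8]. The cograph case was left open in [7], and we know of no later solution.

Rounding fractional shares over time is the subject of the chairman assignment problem [9]. Hierarchical versions occur in packet scheduling [10], where the error bounds accumulate over the levels, and in apportionment [11]. In those hierarchies a node only divides its share. A conditional must instead offer the same FU slots to several branches, which may divide them in unrelated ways.

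Our proof borrows three ideas. The recursion in the Appendix follows the pattern used for range queries [12] and for stabbing interval chains [13]. The uncrossing of convex demands is familiar from submodular sandwich arguments [14]. The removal of a shortest arc in Lemma 3 is the reduction step of rainflow counting [15].

### C. Motivation and Outline of the Paper

The natural way to round is to pass FU slots down the nesting hierarchy. Each level then makes a rounding error, and there may be linearly many levels. Our main tool is a condition on the slots that both parts of a division inherit *without any weakening*, so that errors do not accumulate.

Sections II and III give the model and its constraints. Section IV shows which properties are lost. Section V proves the rounding theorem, and Section VI extends it to objective functions and multi-cycle operations.

## II. Preliminaries

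Without timing constraints the FU types do not interact, so we fix one type. There are $n$ uni-cycle operations $o_1,\dots,o_n$ and control steps $S=\{1,\dots,T\}$. A *schedule* assigns to each $o_i$ one step in its *schedule interval* $S_i\subseteq S$. As in [1], an operation has a single step, whichever branches are taken. Polynomial time means polynomial in $n$, $T$, and the length of the numerical input.

The operations are the leaves of a *control tree*, which has two kinds of inner nodes:

- When a *sum node* is executed, all of its children are executed.
- When a *choice node* is executed, exactly one of its children is executed.

An *execution path* is the set of operations executed under one setting of all the choices. Two operations may share an FU in a step if no execution path contains both. The remaining pairs form the *conflict graph*. This graph is a cograph, and every cograph arises in this way.

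For $z\in\mathbb R^S$ and $J\subseteq S$ we write $z(J)=\sum_{s\in J}z_s$. The interval of steps $\{a+1,\dots,b\}$ is written $(a,b]$, and $t_+=\max\{t,0\}$.

Let $A_1(y)=2^y$, and let $A_{k+1}(y)$ be the result of applying $A_k$ to $1$ a total of $y$ times. The inverse Ackermann function is
$$\alpha(N)=\min\{k\ge1 \mid A_k(3)\ge N\}.$$
For example, $A_3(3)=65536$, and $A_4(3)$ is a tower of $65536$ twos.

## III. The ILP Constraints

The variables $x_{i,s}\ge0$ vanish for $s\notin S_i$. A *fractional schedule* is a solution of the assignment constraints
$$\sum_{s\in S_i}x_{i,s}=1,\qquad i=1,\dots,n. \tag{A}$$
It gives each node $v$ of the control tree a *profile* $u^v\in\mathbb R_+^S$:
$$
u^v_s=\begin{cases}
x_{i,s} & \text{if $v$ is the leaf $o_i$},\\
\sum_{v'} u^{v'}_s & \text{if $v$ is a sum node},\\
\max_{v'} u^{v'}_s & \text{if $v$ is a choice node},
\end{cases}
$$
where $v'$ ranges over the children of $v$. Let $u=u(x)$ be the profile of the root. The resource constraints are
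$$u_s(x)\le m,\qquad s\in S. \tag{R}$$
Equivalently, in every step the variables of every execution path sum to at most $m$.

When $x$ is integral, $u_s(x)$ is exactly the number of FU's needed in step $s$: the children of a sum node take disjoint sets of FU's, and the children of a choice node reuse one set. Since a maximum of nonnegative numbers is at most their sum, every node satisfies
$$u^v(S)\le n. \tag{1}$$

Let $P_F(\mathcal R)$ be the polytope defined by (A) and (R), and let $P_I(\mathcal R)$ be the convex hull of its integer points. Let $m_{LP}$ and $m_{IP}$ be the least *integers* $m$ for which these polytopes are nonempty. Introducing variables for upper bounds on the $u^v_s$ gives a linear program with $O(nT)$ variables and constraints, so $m_{LP}$ is computable in polynomial time. Without choice nodes, $P_F(\mathcal R)=P_I(\mathcal R)$ for every integer $m$ [1, Proposition 5].

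## IV. The Structure of the Constraints

### A. Loss of Integrality

By a *case statement* we mean a choice node whose children are leaves.

*Proposition 1:* Deciding whether $m_{IP}=1$ is NP-complete, even when $m_{LP}=1$ and the control tree is a sum of case statements.

*Proof:* Membership in NP is clear. Take a 3-SAT formula with three distinct variables in each clause. Create one case statement for each literal, and two *filler* statements for each clause. Divide the steps into consecutive *cells*, with all variable cells preceding all clause cells:

- A variable cell has one *low* step followed by one *high* step. Its *members* are the two literals of the variable.
- A clause cell has two low steps followed by three high steps. Its members are the three literals and the two fillers of the clause.

For each cell of which it is a member, a statement has an operation whose interval is that cell. For each two successive cells $C,C'$ of which it is a member, a literal also has a *link* operation. The interval of the link runs from the first high step of $C$ to the last low step of $C'$.

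With one FU, a step serves at most one statement. A cell has as many members as steps, so each member occupies exactly one of its steps and no other statement occupies any. A link can therefore be scheduled if and only if its literal is high in $C$ or low in $C'$.

Given such a schedule, call a literal false if it is low in its variable cell. The links force it to be low in all its cells. A clause cell has only two low steps, so every clause contains a true literal. Conversely, given a satisfying assignment, place the true literals high and the false literals low in all their cells, and give the remaining steps to the fillers.

It remains to exhibit a fractional schedule on one FU. In a variable cell, give each literal the share $1/2$ of each step. In a clause cell, give each literal $1/4$ of each low step and $1/6$ of each high step, and give each filler $1/8$ and $1/4$, respectively. The shares of every step sum to 1. A cell operation uses the shares of its statement in that cell. A link uses the high shares in $C$ and the low shares in $C'$, which total $1/2$ each. Thus (A) and (R) hold with $m=1$. □

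The conflict graph here is complete multipartite, so $(\gamma,\mu)$-coloring is NP-complete on these graphs, and hence on cographs. It also follows that $m_{IP}$ cannot be approximated within a factor below 2 unless P = NP.

The loss is not merely additive. Fix the instance of an unsatisfiable formula, on $T$ steps. Place it under a choice node whose other branch is a sum of $T$ operations, one fixed in each step. Every integral profile of this block is at least 1 everywhere and at least 2 somewhere. A sum of $m$ such blocks therefore has $m_{LP}=m$ and $m_{IP}\ge(1+1/T)m$.

### B. Bounding the Execution Paths Separately

An execution path contains no conditionals, so one might apply the integrality result of [1] to each path and take the largest answer.

*Proposition 2:* There are instances in which every execution path can be scheduled on one FU, while $m_{LP}=\Omega(\log n)$.

*Proof:* Let $B_0$ be one operation on one step. The block $B_d$ spans $2^d$ steps. It is the sum of a choice node and $2^{d-1}$ operations that may use all these steps. The choice is between a copy of $B_{d-1}$ on the first half of the steps and a copy on the second half.

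By induction, the chosen copy fits on one FU within its half, and the new operations fill the other half. On the other hand, the branches of every choice node use disjoint steps, so each maximum in the profile equals a sum. Hence $u(S)=n=2^d(1+d/2)$ for every fractional schedule, and $m_{LP}\ge1+d/2$. □

### C. The Role of the Schedule Intervals

The next example adapts the classical subset construction for list coloring [16].

*Proposition 3:* If the $S_i$ may be arbitrary sets, there are instances with $m_{LP}=1$ and $m_{IP}=\Omega(\log n)$.

*Proof:* Take $2k$ steps and a sum of $k$ case statements. Each statement has one operation for every $k$-subset of the steps, so $n\le k4^k$. Spreading each operation uniformly gives $u_s=1$ for all $s$. In an integral schedule no statement can avoid $k$ steps, so each occupies at least $k+1$. Some step then needs at least $(k+1)/2$ FU's. □

A rounding method with a sublogarithmic loss must therefore be able to place an operation in a step where its variable is zero.

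## V. Rounding a Fractional Schedule

For the rest of the paper, let
$$N=2n,\qquad q=2\alpha(N)+3,\qquad \beta=2q.$$

*Theorem 1:* Given any control tree, schedule intervals, and fractional schedule $x$, one can find in polynomial time a schedule that uses at most $\lceil 26\beta\,u_s(x)\rceil$ FU's in every step $s$. In particular,
$$m_{LP}\le m_{IP}\le 26\beta\,m_{LP}=O(\alpha(n))\,m_{LP}.$$

We first define the condition to be passed down the tree. We then bound the loss caused by integrality, and show that dividing a profile in two produces enough slack to pay for that loss.

### A. The Demand Function

A *window* is a real interval $[a,a+w]$ with $w>0$. Given weights $\nu_w\ge0$ on finitely many lengths $w$, the *$\nu$-measure* of a family of windows is
$$\sum_w \nu_w\,\bigl|\{a \mid [a,a+w]\text{ belongs to the family}\}\bigr|,$$
where $|\cdot|$ is Lebesgue measure.

*Lemma 1:* One can compute in polynomial time rational weights $\nu_2,\dots,\nu_N\ge0$, with sum at most 11, that have the following property. Let $e_0<\dots<e_q$ be reals with all $e_i-e_{i-1}\ge1$ and with $e_q-e_0\le N$. Then the windows that lie in $[e_0,e_q]$ and contain some segment $[e_{i-1},e_i]$ in their interior have $\nu$-measure at least 1.

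The proof is given in the Appendix. We define the *demand function*
$$g(\mu)=2\beta\,(\mu-1)_+ +\beta\sum_{w=2}^N\nu_w\,(\mu-w)_+ . \tag{2}$$
It is nondecreasing, vanishes on $[0,1]$, and is positive for $\mu>1$. It also satisfies $g(\mu)\le13\beta\mu$.

*Definition 1:* A vector $p\in\mathbb Z_+^S$ *supplies* a vector $z\in\mathbb R_+^S$ if $p(J)\ge g(z(J))$ for every interval $J\subseteq S$.

Here $p_s$ is the number of FU slots available in step $s$.

### B. Rounding the Demands Along a Chain

*Definition 2:* Intervals $J_1,\dots,J_k\subseteq S$, numbered from left to right, form a *chain* if their union is an interval and none is contained in the union of the others.

Along a chain both endpoints increase, and only consecutive members can intersect. Rounding up the demands of the members might appear to cost almost $k$ slots. The next lemma bounds the net cost independently of $k$.

*Lemma 2:* Let $z\in\mathbb R_+^S$ with $z(S)\le N$, and let $J_1,\dots,J_k$ be a chain with union $U$. Then
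$$\sum_{j=1}^k\bigl\lceil g(z(J_j))\bigr\rceil\le g(z(U))+\sum_{j<k}g\bigl(z(J_j\cap J_{j+1})\bigr)+\beta. \tag{3}$$

*Proof:* Use the prefix sums of $z$ to map $J_j$ to a real interval $[a_j,b_j]$ of length $z(J_j)$, which we call its *image*. The endpoints satisfy
$$a_j\le a_{j+1}\le b_j\le b_{j+1},\qquad b_j\le a_{j+2}.$$
For $w>0$, put
$$\Delta_w=(b_k-a_1-w)_+ +\sum_{j<k}(b_j-a_{j+1}-w)_+ -\sum_{j}(b_j-a_j-w)_+ .$$
The starting points of the windows of length $w$ inside $[a,b]$ have Lebesgue measure $(b-a-w)_+$. The images that contain a given window have consecutive indices. If there are $t\ge1$ of them, the window lies in exactly $t-1$ of the overlaps $[a_{j+1},b_j]$. Therefore $\Delta_w$ is the Lebesgue measure of the starting points of those windows of length $w$ that lie in $[a_1,b_k]$ but in no image. In particular, $\Delta_w\ge0$.

Let $h$ be the number of images longer than 1. Taking every second one gives at least $h/2$ such images with disjoint interiors. Form $\lfloor h/(2q)\rfloor=\lfloor h/\beta\rfloor$ successive groups of $q$ of them. Within a group, let $e_0,\dots,e_{q-1}$ be the left endpoints and let $e_q$ be the last right endpoint.

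Each segment $[e_{i-1},e_i]$ contains an image longer than 1. A window with the segment in its interior extends strictly beyond this image on both sides. Since the endpoints of the images are monotone, such a window lies in no image. The ranges of different groups have disjoint interiors, so Lemma 1 gives $\sum_w\nu_w\Delta_w\ge\lfloor h/\beta\rfloor$. By (2),
$$g(z(U))+\sum_{j<k}g(z(J_j\cap J_{j+1}))-\sum_jg(z(J_j))\ \ge\ \beta\lfloor h/\beta\rfloor\ \ge\ h-\beta .$$
Only $h$ of the numbers $g(z(J_j))$ are nonzero, so rounding them up adds at most $h$. This proves (3). □

### C. Dividing a Supply

Throughout this subsection, $z=z^1+z^2$ with $z^1,z^2\ge0$ and $z(S)\le N$, and $p$ supplies $z$.

We consider walks on the points $0,1,\dots,T$. For $J=(a,b]$ with $a<b$, an arc from $a$ to $b$ belongs to *side 1*, and an arc from $b$ to $a$ belongs to *side 2*. Both are said to *span* $J$. An arc of side $i$ spanning $J$ is of one of three kinds:

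| Kind | Exists when | Demand |
|---|---|---|
| idle | always | $0$ |
| busy | $z^i(J)>1$ | $\lceil g(z^i(J))\rceil$ |
| exact | $z^i(J)>1$ | $g(z^i(J))$ |

The *cost* of an arc is $p(J)/2$ minus its demand. These definitions are symmetric under reversing time and exchanging the two sides.

*Lemma 3:* A closed walk of $2r$ exact arcs, $r\ge1$, whose sides alternate has cost at least $2r\beta$.

*Proof:* Each function $f_w(\mu)=(\mu-w)_+$ is convex, and is superadditive on $\mathbb R_+$. We use induction on $r$.

If $r=1$, both arcs span the same interval $J$, and the cost is at least
$$g(z(J))-g(z^1(J))-g(z^2(J)).$$
With $f_w$ in place of $g$, this expression is nonnegative. For $w=1$ it equals 1, since all three arguments exceed 1. By (2), the cost is at least $2\beta$.

If $r>1$, choose an arc whose span $J$ has the fewest steps. By symmetry, assume that it belongs to side 2. The spans $H,H'$ of its two neighbors then satisfy $H\cap H'=J$. Replace the three arcs by the exact arc of side 1 spanning $U=H\cup H'$. The result is an alternating closed walk of $2r-2$ exact arcs. Since $p(J)\ge g(z(J))$, the cost has decreased by at least
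$$g(z(J))+g(z^1(U))-g(z^1(H))-g(z^1(H'))-g(z^2(J)). \tag{4}$$
Superadditivity and convexity give, respectively,
$$f_w(z(J))\ge f_w(z^1(J))+f_w(z^2(J)),$$
$$f_w(z^1(U))+f_w(z^1(J))\ge f_w(z^1(H))+f_w(z^1(H')).$$
Thus (4) is nonnegative with $f_w$ in place of $g$. For $w=1$, all five arguments in (4) exceed 1 and their signed sum is zero, so the value is $-2+3=1$. Hence (4) is at least $2\beta$, which completes the induction. □

*Theorem 2:* One can find in polynomial time vectors $p^1,p^2\in\mathbb Z_+^S$ with $p^1+p^2=p$, such that $p^1$ supplies $z^1$ and $p^2$ supplies $z^2$.

*Proof:* Write $p^2_s=y_s-y_{s-1}$ and $p^1=p-p^2$. For every idle or busy arc of side $i$ spanning $J$, we require $p^i(J)$ to be at least its demand $D$. For $J=(a,b]$, these requirements are
$$y_b-y_a\le p(J)-D\quad\text{(side 1)},\qquad y_a-y_b\le -D\quad\text{(side 2)}. \tag{5}$$
The idle arcs express nonnegativity, and the busy arcs express Definition 1.

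Call the right-hand side in (5) the *length* of the arc, and use the same formulas for exact arcs. The system (5) consists of difference constraints with integer data. A shortest-path computation therefore finds an integer solution unless some closed walk of idle and busy arcs has negative length. The length and the cost of a walk differ by an amount that depends only on its endpoints, and they agree for closed walks.

Suppose that a closed walk of negative cost exists, and choose one with the fewest busy arcs. We transform it into a walk that contradicts Lemma 3.

*Step 1: Cutting the walk into runs.* Every arc of side 1 has nonnegative length, because $p(J)$ is an integer and $p(J)\ge g(z^1(J))$. Every idle arc of side 2 has length zero. So the walk contains a busy arc of side 2 and, by symmetry, one of side 1. Cut it into $2r$ subwalks, called *runs*, assigned alternately to the two sides. Each run is to contain a busy arc of its own side and none of the other side.

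*Step 2: Replacing a run by one exact arc.* Consider a run of side 1 from $a$ to $b$. Its length is the sum of the nonnegative lengths of its arcs of side 1. If $b\le a$, we could replace the run by an idle arc of length zero, or delete it. This would leave a negative closed walk with fewer busy arcs. Hence $a<b$.

The arcs of side 1 in the run cover $(a,b]$. The spans of a minimal subcover form a chain $J_1,\dots,J_k$ with union $U\supseteq(a,b]$. If $z^1(U)\le1$, these arcs are all idle, and the run has length at least $p((a,b])$. We could then again replace the run by an idle arc. Hence $z^1(U)>1$.

Now $\sum_jp(J_j)=p(U)+\sum_{j<k}p(J_j\cap J_{j+1})$, and $p$ supplies $z^1$. By Lemma 2, the length of the run is at least
$$\sum_j\Bigl(p(J_j)-\lceil g(z^1(J_j))\rceil\Bigr)\ \ge\ p(U)-g(z^1(U))-\beta .$$
Replace the run by an idle move leftward to the start of $U$, the exact arc of side 1 spanning $U$, and an idle move leftward to $b$. Empty moves are omitted. The new subwalk has length $p(U)-g(z^1(U))$, so the cost has risen by at most $\beta$.

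Treat every run in this way, using symmetry for side 2. We obtain a closed walk of cost less than $2r\beta$. It has $2r$ exact arcs of alternating sides, with idle arcs between them.

*Step 3: Absorbing the idle arcs.* The costs of idle arcs obey the triangle inequality, so we may assume that at most one idle arc lies between two successive exact arcs. It has the same direction as one of these two. Merge it with that arc into a longer exact arc. The cost does not rise, since $g$ is nondecreasing.

We now have an alternating closed walk of $2r$ exact arcs with cost less than $2r\beta$. This contradicts Lemma 3, so (5) has an integer solution. □

### D. Proof of Theorem 1

We may assume that the control tree is binary. Put $z^v=2u^v$, so that $z^v(S)\le N$ by (1). Working down from the root, we give each node $v$ a vector $p^v$ that supplies $z^v$.

- *Root.* Take $p_s=\lceil26\beta u_s\rceil$. For every interval $J$, we have $p(J)\ge13\beta\cdot2u(J)\ge g(2u(J))$.
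- *Choice node.* Give $p^v$ to both children. Their profiles are at most $u^v$, and $g$ is nondecreasing.
- *Sum node.* Divide $p^v$ between the children by Theorem 2.

At the leaf $v=o_i$ we have $z^v(S_i)=2$. Since $S_i$ is an interval, $p^v(S_i)\ge g(2)>0$. Schedule $o_i$ in any step $s\in S_i$ with $p^v_s\ge1$.

By induction from the leaves, the profile of this schedule at each node $v$ is at most $p^v$. At the root, this is the required bound. The computation solves at most $n-1$ shortest-path problems on $T+1$ points. □

## VI. Using the Rounding in an ILP Formulation

Applying Theorem 1 to a solution of the linear program gives an $O(\alpha(n))$-approximation for $m_{IP}$. Treating each FU type separately gives the same ratio for the total area. This section considers two further features of the formulation in [1], again without timing constraints between operations.

### A. An Objective Function

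Call costs $c_{i,s}\ge0$ *unimodal* if, for each $i$, they are first nonincreasing and then nondecreasing along $S_i$. The register objective (19) of [1] has this form once the minimum of each operation's term is subtracted. We use the filtering method of Lin and Vitter [17].

*Corollary 1:* Let $c$ be unimodal, let $x\in P_F(\mathcal R)$, and let $0<\varepsilon<1$. One can find in polynomial time a schedule of cost at most $c^Tx/(1-\varepsilon)$ on at most $\lceil26\beta m/\varepsilon\rceil$ FU's.

*Proof:* Let $\bar c_i=\sum_sc_{i,s}x_{i,s}$. The steps of $S_i$ with $c_{i,s}\le\bar c_i/(1-\varepsilon)$ form an interval $S_i'$. By Markov's inequality, it carries at least $\varepsilon$ of the assignment of $o_i$. Restrict each assignment to $S_i'$ and rescale it to total 1. The profile grows by a factor of at most $1/\varepsilon$. Now apply Theorem 1 with the intervals $S_i'$. □

### B. Multi-Cycle Operations

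Suppose that every operation of the type occupies its FU for the same number $l$ of steps, and let $x_{i,s}$ refer to its starting step. In analogy with (R′) of [1], the profile of the leaf $o_i$ in step $s$ becomes $\sum_{s-l<s'\le s}x_{i,s'}$.

*Corollary 2:* A fractional schedule on $m$ such FU's can be rounded in polynomial time to a schedule on $2\lceil26\beta m\rceil$ FU's, in which every operation keeps one FU throughout its execution.

*Proof:* Group the steps into consecutive blocks of $l$ steps, the last possibly shorter. Sum each operation's variables within each block. The resource constraint at the last step of a block shows that the result is a uni-cycle fractional schedule on the blocks, with profile at most $m$.

The blocks that meet $S_i$ form an interval, so Theorem 1 assigns each operation a block and one of $\lceil26\beta m\rceil$ FU's. Start the operation at any step of $S_i$ in its block. Operations whose blocks are at least two apart cannot overlap. One bank of FU's for the odd blocks and one for the even blocks therefore suffice. □

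## VII. Summary and Conclusion

Conditionals destroy the integrality of the resource-assignment polytope and make its integer feasibility problem NP-complete. The linear program nevertheless determines the number of FU's within a factor $O(\alpha(n))$, however deeply the conditionals are nested. Propositions 2 and 3 show that this depends both on coupling the execution paths through common variables and on the schedule intervals having no holes. The constants have not been optimized and are too large for direct practical use.

We have not determined the exact order of the gap, for which Proposition 1 gives only the lower bound 2. No single choice of summable weights can make Lemma 1 hold for all $N$ with a fixed $q$. To see this, take $e_0=0$ and $e_1=1$, and choose each $e_{i+1}\ge e_i+1$ so large that $e_i\sum_{w>e_{i+1}-e_i}\nu_w<1/q$. The windows in question then have measure less than 1. This limits our method only, and the true gap may be constant. The effect of conditionals on the full polytope, with the timing constraints restored, also remains to be studied.

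## Appendix

### I. Weights for Doubling Sequences

For weights $\lambda$ on the integers, let $\lambda[a,b]$ denote their total over the integers in $[a,b]$.

*Claim 1:* For all integers $k,y\ge1$ there are finitely supported rational weights $\lambda=\lambda_{k,y}\ge0$ on the integers $w\ge2$, with total at most $2y$, that have the following property. Suppose that the reals $\sigma_0,\dots,\sigma_{k+1}$ satisfy
$$\sigma_0\ge1,\qquad \sigma_j\ge2\sigma_{j-1}\ \ (1\le j\le k+1),\qquad \sigma_{k+1}\le A_k(y).$$
Then $\sigma_{j-1}\,\lambda[\sigma_j,\sigma_{k+1}]\ge1$ for some $j\in\{1,\dots,k+1\}$.

*Proof:* For $k=1$, put weight 1 on each of $2,4,\dots,2^y$. One of these numbers lies in $[\sigma_1,\sigma_2]$, so $j=1$ works.

To pass from $k$ to $k+1$, let $b_0=1$ and $b_{h+1}=A_k(b_h)$, so that $b_y=A_{k+1}(y)$. For each $h=0,\dots,y-1$, include the following in $\lambda_{k+1,y}$:

- a weight 1 at $2b_{h+1}$;
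- a copy of $\lambda_{k,b_h}$, with its positions multiplied by $2b_h$ and its weights divided by $2b_h$.

Each copy has total at most 1, so the overall total is at most $2y$.

Let $\sigma_0,\dots,\sigma_{k+2}$ satisfy the hypothesis for $k+1$. Since $2\le\sigma_1<2b_y$, there is an $h$ with $2b_h\le\sigma_1<2b_{h+1}$. If $\sigma_{k+2}\ge2b_{h+1}$, the weight at $2b_{h+1}$ shows that $j=1$ works.

Otherwise the numbers $\sigma_1/(2b_h),\dots,\sigma_{k+2}/(2b_h)$ lie between 1 and $b_{h+1}/b_h\le A_k(b_h)$, so they satisfy the hypothesis for $\lambda_{k,b_h}$. The rescaling leaves the product in the conclusion unchanged, and the claim follows by induction. □

The weights at positions up to $N$ can be computed in time polynomial in $N$ and $k$, with values of $A_k$ capped at $N$. Indeed, copy $h$ is needed only up to position $N/(2b_h)$, and is skipped if this bound is below 1. Since $b_{h+1}\ge2b_h$, these bounds sum to at most $N$. Each of the $k$ levels of the recursion therefore has at most $N$ calls.

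### II. Proof of Lemma 1

Let $k=\alpha(N)$, so that $q=2k+3$. Start with $\lambda_{k,3}$, add the weight $5/w$ at every power of two $w\ge2$, and discard all positions above $N$. The resulting weights $\nu$ total at most $6+5=11$.

Call a segment $[e_{i-1},e_i]$ *inner* if $2\le i\le q-1$. For such a segment put
$$d=e_i-e_{i-1},\qquad L=e_{i-1}-e_0,\qquad R=e_q-e_i .$$
A window $[a,a+w]$ lies in $[e_0,e_q]$ and has this segment in its interior exactly when $e_i-w<a<e_{i-1}$ and $e_0\le a\le e_q-w$. These starting points have Lebesgue measure
$$\bigl(\min\{\,w-d,\ L,\ R,\ d+L+R-w\,\}\bigr)_+ . \tag{6}$$

*Case 1: Some inner segment has $d\le\min\{L,R\}$.* Choose a power of two $w\in[5d/4,\,5d/2]$. Then $2\le w\le3d\le N$, and each of the four terms in (6) is at least $w/5$. Since $\nu_w\ge5/w$, the windows of this length alone have $\nu$-measure at least 1.

*Case 2: Every inner segment has $d>\min\{L,R\}$.* There are $2k+1$ inner segments. After reflecting the line if necessary, at least $k+1$ of them have $L\le R$. Since $L-R$ increases with $i$, these include the segments $i=2,\dots,k+2$.

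Put $\sigma_j=e_{j+1}-e_0$ for $0\le j\le k+1$. For $j\ge1$, segment $j+1$ has $L=\sigma_{j-1}$, $d+L=\sigma_j$, and $d>L$. Hence $\sigma_j>2\sigma_{j-1}$. Also $\sigma_0\ge1$ and $\sigma_{k+1}\le N\le A_k(3)$. Claim 1 therefore gives an index $j\ge1$ with
$$\sigma_{j-1}\,\nu[\sigma_j,\sigma_{k+1}]\ge1. \tag{7}$$

The inequality $L\le R$ for segment $k+2$ yields $\sigma_{k+1}\le e_q-e_{k+1}\le e_q-e_j$. Thus, for segment $j+1$, every $w\in[\sigma_j,\sigma_{k+1}]$ satisfies $d+L\le w\le d+R$. For these lengths, (6) equals $L=\sigma_{j-1}$. By (7), the corresponding windows have $\nu$-measure at least 1. □
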